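# Optimal Active Learning of Halfspaces via Noisy Query Synthesis in Any Number of Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to learn a halfspace in $\mathbb R^d$ from synthesized queries whose answers are flipped with probability $\rho<1/2$. For fixed $\rho$, the dimension coupling algorithm of Chen, Hassani and Karbasi reaches error $\epsilon$ with probability $1-\delta$ from $O(d\log\frac d{\epsilon\delta})$ queries, and it relies on many rounds of interaction. We determine the optimal number of queries for every number of rounds. With $r\le\lceil\log\frac1\epsilon\rceil$ rounds it is
$$\Theta\left(\epsilon^{-1/r}\left(\frac{rd}{(1-2\rho)^2}+\frac{\log(1/\delta)}{\log\frac1{4\rho(1-\rho)}}\right)\right),$$
with absolute implied constants, and further rounds save at most a constant factor. In particular, for fixed $\rho$, $O(d\log\frac1\epsilon+\log\frac1\delta)$ queries in $\lceil\log\frac1\epsilon\rceil$ rounds suffice. The upper bound comes from a framework, *parallel coupling* (PC), that fixes $O(d)$ two-dimensional problems before the first query, solves them simultaneously, and tolerates a constant fraction of wrong solutions. Its running time is nearly linear in the number of queries.

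## 1 Introduction

A learner that designs its own queries can need exponentially fewer labels than one that receives random examples. The saving comes from interaction, which has its own cost. A laboratory can run many experiments at once, but it must wait for their outcomes before planning the next batch. It is therefore natural to count both queries and rounds.

Our goal is to estimate the unit normal $h^*\in S^{d-1}$ of an unknown halfspace, where $d\ge2$. A query is a vector $x\in\mathbb R^d$. Its answer is $\operatorname{sign}\langle x,h^*\rangle$, flipped independently with probability $\rho\in[0,1/2)$, with the convention $\operatorname{sign}0=1$. Given $\epsilon,\delta\in(0,1/8]$, a *learner* must return $\hat h$ such that $\Pr[\|\hat h-h^*\|<\epsilon]\ge1-\delta$ for every $h^*$.

An *$r$-round* learner asks its queries in $r$ batches. The size and content of a batch may depend on internal randomness and on the answers to earlier batches. Its query complexity is the largest total number of queries in any run. Logarithms are natural, and we write
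$$\gamma=1-2\rho,\qquad D=-\tfrac12\log\big(4\rho(1-\rho)\big),\qquad r_0=\lceil\log(1/\epsilon)\rceil .$$
Note that $D=-\frac12\log(1-\gamma^2)\ge\gamma^2/2$, and that $1/D=0$ when $\rho=0$.

Chen, Hassani and Karbasi [1] reduce this problem to $d-1$ two-dimensional ones. Their main theorem says that if each of these is solved with error $\tau$ and failure probability $p$, then their algorithm DC has error $5(d-1)\tau$ and failure probability $(d-1)p$. Rescaling $\tau$ and $p$ gives $O(d\log\frac d{\epsilon\delta})$ queries for fixed $\rho$.

**Our contribution** is to show that, for $1\le r\le r_0$, the optimal query complexity of an $r$-round learner is within absolute constant factors of
$$N_r=\epsilon^{-1/r}\left(\frac{rd}{\gamma^2}+\frac{\log(1/\delta)}{D}\right),\tag{1}$$
and that for $r>r_0$ it is $\Theta(N_{r_0})$ (Theorems 5 and 6). To our knowledge, no tight trade-off between rounds and queries was known for this problem. The endpoint $r=r_0$ already improves on the efficient algorithms we know of. The table gives orders of growth for fixed $\rho\in(0,1/2)$.

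| Algorithm | Queries | Rounds | Time |
|---|---|---|---|
| DC, balanced tree [1] | $d\log\frac d{\epsilon\delta}$ | $\log d\cdot\log\frac d{\epsilon\delta}$ | $d\log^2\frac d{\epsilon\delta}$ |
| Active Perceptron [2] | $d\log\frac1\epsilon\cdot\log\frac{d\log(1/\epsilon)}\delta$ | one per query | at least $d$ per query |
| PC, $r=r_0$ | $d\log\frac1\epsilon+\log\frac1\delta$ | $\log\frac1\epsilon$ | $d\log^2\frac d{\epsilon\delta}$ |
| PC, any $r\le r_0$ | $(rd+\log\frac1\delta)\epsilon^{-1/r}$ | $r$ | $rN_r+d\log^2\frac d{\epsilon\delta}$ |

Time counts operations on real numbers, including random sampling. As in [1], a query specified by a plane and an angle has unit cost. Our time remains nearly linear when every query is written out as a sparse vector. If $\delta<e^{-d}$, the algorithm needs one fixed matrix that depends only on $d$, whose existence we prove probabilistically. We have not optimized constants and report no experiments.

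Section 2 solves the two-dimensional problem in $r$ rounds. Section 3 presents PC and the upper bound. Section 4 gives the lower bound, and Section 5 discusses earlier work. All proofs are in the Appendix.

## 2 Batch-DC²: Solving the 2-Dimensional Problem in $r$ Rounds

A two-dimensional problem is given by a matrix $A\in\mathbb R^{2\times d}$, and the task is to estimate the direction of $Ah^*$. We call $\omega\in S^1$ *$\tau$-accurate* for $g\in\mathbb R^2$ if $g=0$ or $\|\omega-g/\|g\|\|\le\tau$. To *query a line* through the origin of $\mathbb R^2$ with normal $\nu$, we ask $x=A^\top\nu$. The answer is a noisy report of the side of the line on which $Ah^*$ lies.

One could run an ordinary multiway search and repeat queries until every round is reliable. This pays for the confidence $r$ times. To pay only once, we keep a weight function on the circle and discount positions gradually instead of discarding them. An estimate that is off by a few cells in one round then costs only a constant factor in accuracy.

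> **Algorithm 1: Batch-DC²$(A,r,\tau,p)$**
>
> 1. Set $q=\lceil12(2\pi/\tau)^{1/r}\rceil$, $\lambda=\log3+\frac1r\log\frac1p$ and $R=\max\{1,\lceil2\lambda/D\rceil\}$. Let $w_0\equiv1$ on $S^1$. Draw $o\in S^1$ uniformly, and break all later ties by position relative to $o$.
> 2. For $t=1,\dots,r$:
>    - Take the $q$ points, starting with $o$, that divide $S^1$ into arcs of equal $w_{t-1}$-mass.
>    - In one batch, query $R$ times each distinct line joining the origin to one of these points. The lines divide $S^1$ into open arcs, called cells.
>    - Let $I_t$ be a cell that agrees with the most answers. Let $k_t(\phi)$ be the number of this round's lines that separate $\phi$ from $I_t$.
>    - Set $w_t(\phi)=2^{-k_t(\phi)}w_{t-1}(\phi)$.
> 3. Return a maximizer $\omega$ of $w_r$ among the points on no queried line.

**Theorem 1 (Proof in Appendix A).** *Let $r\ge1$ and $\tau,p\in(0,1)$. With probability at least $1-p$, the output of Batch-DC² is $\tau$-accurate for $Ah^*$. The algorithm uses $r$ rounds and*
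$$O\left(\tau^{-1/r}\left(\frac r{\gamma^2}+\frac{\log(1/p)}D\right)\right)$$
*queries. Its running time is linear in this quantity, plus $O(r^2\tau^{-1/r})$.*

## 3 Parallel Coupling Based Framework

We now need a reduction to two dimensions that adds no rounds and loses only a constant factor in queries.

**Example 1.** Let $h^*=(c_1,c_2,c_3,c_4)$. DC learns the directions of $(c_1,c_2)$ and $(c_3,c_4)$, and then works in the plane spanned by these two estimates. The third problem must wait for the first two. Fixing it in advance as $(c_1,c_3)$ fails when $c_1=0$. In either scheme, one wrong solution can ruin the output.

Redundancy removes both difficulties. Let $\sigma(Z)$ be the smaller singular value of a $2\times2$ matrix $Z$. Define absolute constants by
$$3\kappa=\mathbb E\,\sigma(Z),\qquad\beta=\kappa^2/100,\qquad\alpha=\beta^2,\qquad C_1=8/(\kappa\beta),$$
where $Z$ has independent standard Gaussian entries. Clearly $0<\kappa<1$. We call $G_1,\dots,G_m\in\mathbb R^{2\times n}$ a *spread design* in dimension $n$ if

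- **(S1)** $\frac1m\sum_j\|G_jw\|^2\le4\|w\|^2$ for every $w\in\mathbb R^n$;
- **(S2)** $\frac1m\sum_j\sigma(G_jU)\ge\kappa$ for every $U\in\mathbb R^{n\times2}$ with orthonormal columns.

**Lemma 2 (Proof in Appendix B).** *There is an absolute integer $C_0$ such that, for $n\ge2$, a family of $m=C_0n$ independent standard Gaussian $2\times n$ matrices is a spread design with probability at least $1-e^{-n}$.*

**Lemma 3 (Proof in Appendix C).** *There is a procedure Decode that takes a spread design, points $\omega_1,\dots,\omega_m\in S^1$ and $\tau\in(0,\beta]$, and returns a unit vector $\hat u$ in time $O(mn\log\frac1\tau)$. If $u\in S^{n-1}$ and $\omega_j$ is $\tau$-accurate for $G_ju$ for all but at most $\alpha m$ indices $j$, then $\|\hat u-u\|\le C_1\tau$.*

With $n=d$, these lemmas already lead to the optimal number of queries, but the time is quadratic in $d$. We therefore apply them to short blocks of $h^*$ and recover the relative lengths of the blocks from random sketches. Set
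$$L=\lceil4\log(8d/\delta)\rceil,\qquad b=\min\{d,L\},\qquad\Lambda=\lceil\log_2(d/b)\rceil .$$
Pad $h^*$ with zeros to length $b2^\Lambda<2d$. Place its blocks of length $b$ at the leaves of a complete binary tree, with the leaves on level $0$. For a node $v$ on level $\ell$, let $h_v\in\mathbb R^{b2^\ell}$ be the part of $h^*$ below $v$.

Let $S_0$ be the $b\times b$ identity. For $\ell\ge1$, let $S_\ell\in\mathbb R^{b\times b2^\ell}$ have independent $N(0,1/b)$ entries. Define
$$s_v=S_\ell h_v,\qquad x_v=\begin{cases}(s_v,0,0)&\text{if $v$ is a leaf,}\\(s_v,s_{v_1},s_{v_2})&\text{if $v$ has children }v_1,v_2.\end{cases}$$
Each $x_v\in\mathbb R^{3b}$ is a known linear function of $h^*$. So, given a design in dimension $3b$, we know matrices $A_{v,j}\in\mathbb R^{2\times d}$ with $A_{v,j}h^*=G_jx_v$ before asking any query.

**Example 2.** Put $y_v=h_v/\|s_v\|$, with $y_v=0$ if $h_v=0$. At a leaf, $y_v$ is the direction of the block. At an internal node, almost surely,
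$$y_v=(\xi_1y_{v_1},\,\xi_2y_{v_2}),\qquad\xi_i=\|s_{v_i}\|/\|s_v\| .\tag{2}$$
The ratios $\xi_i$ depend only on the direction of $x_v$. Thus the directions of the vectors $x_v$ determine $y_{\rm root}$, which is a positive multiple of $h^*$.

Algorithm 2 is a stable version of this recursion. Its parameters are
$$\tau_\ell=\frac{\epsilon}{400\,C_1(\ell+1)^2},\qquad p=\big(2e^{L/b}\big)^{-1/\alpha}.\tag{3}$$

> **Algorithm 2: Parallel Coupling (PC)**
>
> Input: $\epsilon$, $\delta$ and a spread design of $m=3C_0b$ matrices in dimension $3b$.
>
> 1. Draw $S_1,\dots,S_\Lambda$.
> 2. Simultaneously for all nodes $v$ and all $j\le m$, call a two-dimensional solver on $A_{v,j}$ with accuracy $\tau_\ell$ and failure probability $p$, where $\ell$ is the level of $v$.
> 3. At each node, apply Decode with $\tau=\tau_\ell$ to its $m$ results. Split the output into three blocks $(\hat u_v^0,\hat u_v^1,\hat u_v^2)$ of length $b$.
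> 4. At each leaf, set $\hat y_v=\hat u_v^0$.
> 5. Going up the tree, set $\hat\xi_i=\|\hat u_v^i\|/\max\{\|\hat u_v^0\|,1/5\}$ for $i=1,2$. Let $\hat y_v$ be the projection of $(\hat\xi_1\hat y_{v_1},\hat\xi_2\hat y_{v_2})$ onto the ball of radius $2$ about the origin.
> 6. Delete the padding from $\hat y_{\rm root}$ and return its normalization $\hat h$ (any unit vector if it is zero).

**Theorem 4 (Proof in Appendix D).** *PC has the following properties.*

1. *It makes at most $6C_0d\,2^{-\ell}$ calls on level $\ell$, and no call depends on the result of another. Outside the calls it takes time $O(d\log^2\frac d{\epsilon\delta})$.*
2. *Suppose that, given the sketch matrices, the calls are independent and each call on level $\ell$ is $\tau_\ell$-accurate with probability at least $1-p$. Then $\|\hat h-h^*\|<\epsilon$ with probability at least $1-\delta/2$.*

This removes both factors of $d-1$ in the coupling theorem of [1]. Most calls need accuracy only $\Theta(\epsilon)$, and a constant failure probability per call is enough whenever $\delta\ge e^{-d}$. Using Batch-DC² as the solver gives our upper bound.

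**Theorem 5 (Proof in Appendix E).** *For $1\le r\le r_0$, PC with Batch-DC² is an $r$-round learner with query complexity $O(N_r)$ and running time*
$$O\left(N_r+r^2d\,\epsilon^{-1/r}+d\log^2\frac d{\epsilon\delta}\right).$$
*Its queries have $O(N_r\log\frac d\delta\log^3d)$ nonzero coordinates in total. If $\delta\ge e^{-d}$, the learner can draw the design at random. If $\delta<e^{-d}$, it uses a fixed design that depends only on $d$.*

The proof uses only an upper bound on each flip probability. Theorem 5 therefore also holds under Massart noise, where the answer to $x$ is flipped independently with an unknown probability $\rho(x)\le\rho$.

## 4 Matching Lower Bounds

The next theorem applies to all learners, including randomized ones that choose their batch sizes adaptively and have unlimited computation.

**Theorem 6 (Proof in Appendix F).** *There is an absolute constant $c_0>0$ such that, for every $r\ge1$, every $r$-round learner has query complexity at least $c_0N_{\min\{r,r_0\}}$.*

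The two terms of (1) have different causes. The first arises because $n$ simultaneous noisy queries can distinguish only about $(1+\gamma^2n/d)^{d-1}$ hypotheses, up to a factor $e^{O(d)}$. The second arises because only about an $\epsilon^{1/r}$ fraction of the queries can be aimed close enough to the target to confirm it.

Theorems 5 and 6 also determine how much interaction is needed. For $r\le r_0$ and $x=\frac1r\log\frac1\epsilon$, formula (1) gives
$$\frac{N_r}{N_{r_0}}\ge\frac r{r_0}\cdot\frac{e^x}{e}\ge\frac{e^x}{2ex}.$$
Hence $\Theta(\log\frac1\epsilon)$ rounds are necessary and sufficient to come within a constant factor of the fully adaptive optimum, whatever the values of $d$, $\delta$ and $\rho$.

## 5 Related Work

The closest work is [1], from which we take the model and the idea of reducing to searches on a circle. For efficient stream-based learning under Massart noise, Yan and Zhang [2] use $O\big(\frac d{\gamma^2}\log\frac1\epsilon\,(\log\frac d{\gamma^2\delta}+\log\log\frac1\epsilon)\big)$ labels. They also prove a lower bound of $\Omega\big((d\log\frac1\epsilon+\rho\log\frac1\delta)/\gamma^2\big)$ with no restriction on rounds. Zhang and Li [3] treat more general distributions, with polylogarithmic overhead. Margin-based learners [4] work in $O(\log\frac1\epsilon)$ batches, but they pay for the confidence in each batch. These algorithms operate in a more restrictive query model than ours, and our upper bound does not transfer to it. Membership queries have also been studied for arbitrary point sets [5].

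The problem can also be read as one-bit sensing. Without adaptivity, the error decays inversely with the number of measurements, up to logarithms, and the lower bound comes from counting cells [6]. Baraniuk et al. [7] obtain exponential decay by halving the error in successive batches. Formula (1) interpolates between these two regimes. Our first lower bound extends cell counting to noisy answers through Haussler's packing theorem [8] and a mixture over a cover, a device familiar from Yang and Barron [9].

Weighted search with noise goes back to Horstein [10] and to Burnashev and Zigangirov [11]. Updates milder than Bayes' rule appear in Karp and Kleinberg [12], and sharp sequential bounds in Gretta and Price [13]. Ben-Or and Hassidim [14] consider parallel comparisons that return a noisy answer at each stage. Algorithm 1 belongs to this family. Trade-offs between rounds and noisy queries for selection problems are studied in [15].

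Recovering a vector from the directions of two-dimensional projections is known as phase-only sensing. We use the linearization of Jacques and Feuillen [16]. Chen, Ng and Scarlett [17] prove uniform recovery guarantees, and robustness to bounded noise and sparse corruption. Lemmas 2 and 3 are a variant of those results, proved here in the form we need. Decode combines $\ell_1$ decoding [18] with geometrically decreasing subgradient steps [19], and our sketches are Johnson–Lindenstrauss maps [20].

## References

[1] L. Chen, H. Hassani, A. Karbasi. Near-optimal active learning of halfspaces via query synthesis in the noisy setting. AAAI 2017. arXiv:1603.03515.

[2] S. Yan, C. Zhang. Revisiting Perceptron: efficient and label-optimal learning of halfspaces. NIPS 2017. arXiv:1702.05581.

[3] C. Zhang, Y. Li. Improved algorithms for efficient active learning halfspaces with Massart and Tsybakov noise. COLT 2021. arXiv:2102.05312.

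[4] M.-F. Balcan, A. Broder, T. Zhang. Margin based active learning. COLT 2007.

[5] M. Hopkins, D. Kane, S. Lovett, G. Mahajan. Point location and active learning: learning halfspaces almost optimally. FOCS 2020. arXiv:2004.11380.

[6] L. Jacques, J. Laska, P. Boufounos, R. Baraniuk. Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors. IEEE Trans. Inf. Theory, 2013. arXiv:1104.3160.

[7] R. Baraniuk, S. Foucart, D. Needell, Y. Plan, M. Wootters. Exponential decay of reconstruction error from binary measurements of sparse signals. IEEE Trans. Inf. Theory, 2017. arXiv:1407.8246.

[8] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. J. Combin. Theory Ser. A, 1995.

[9] Y. Yang, A. Barron. Information-theoretic determination of minimax rates of convergence. Ann. Statist., 1999.

[10] M. Horstein. Sequential transmission using noiseless feedback. IEEE Trans. Inf. Theory, 1963.

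[11] M. Burnashev, K. Zigangirov. An interval estimation problem for controlled observations. Problemy Peredachi Informatsii, 1974.

[12] R. Karp, R. Kleinberg. Noisy binary search and its applications. SODA 2007.

[13] L. Gretta, E. Price. Sharp noisy binary search with monotonic probabilities. arXiv:2311.00840.

[14] M. Ben-Or, A. Hassidim. The Bayesian learner is optimal for noisy binary search (and pretty good for quantum as well). FOCS 2008.

[15] V. Cohen-Addad, F. Mallmann-Trenn, C. Mathieu. Instance-optimality in the noisy value- and comparison-model. arXiv:1806.08182.

[16] L. Jacques, T. Feuillen. The importance of phase in complex compressive sensing. IEEE Trans. Inf. Theory, 2021.

[17] J. Chen, M. K. Ng, J. Scarlett. Robust instance optimal phase-only compressed sensing. arXiv:2408.06275.

[18] E. Candès, T. Tao. Decoding by linear programming. IEEE Trans. Inf. Theory, 2005.

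[19] J.-L. Goffin. On convergence rates of subgradient optimization methods. Math. Programming, 1977.

[20] W. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. Contemp. Math. 26, 1984.

[21] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces I, 2001.

## Appendix

We use twice the elementary inequality, valid for nonzero vectors,
$$\left\|\frac z{\|z\|}-\frac{z'}{\|z'\|}\right\|\le\frac{2\|z-z'\|}{\|z'\|}.\tag{4}$$

### A. Proof of Theorem 1

**Cost.** The number of queries is at most $rqR\le rq(1+2\lambda/D)$. Since $q=O(\tau^{-1/r})$ and $1/D\le2/\gamma^2$, this is the stated bound. The function $w_t$ is piecewise constant with $O(qt)$ pieces. Once the answers are tallied, each step of round $t$ is a sweep around the circle taking time $O(qt)$. The total time is $O(rqR+qr^2)$.

If $Ah^*=0$, every output is accurate. Otherwise put $\theta=Ah^*/\|Ah^*\|$. There are finitely many answer sequences, so the algorithm can use only finitely many lines relative to $o$. Almost surely $\theta$ lies on none of them, and we condition on such an $o$.

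In any round, the number of lines separating two cells equals their distance in the cyclic order of cells. So for each $j\ge1$, at most two cells are separated from a given cell by exactly $j$ lines.

**The total weight falls.** Let $W_t=\int_{S^1}w_t$. Each cell of round $t$ lies in one of the $q$ arcs, so its $w_{t-1}$-mass is at most $W_{t-1}/q$. Whatever the answers are,
$$W_t\le\frac{W_{t-1}}q\Big(1+2\sum_{j\ge1}2^{-j}\Big)=\frac3qW_{t-1}.$$
Hence $W_r\le2\pi(3/q)^r$.

**The target keeps its weight.** Write $K(\phi)=\sum_tk_t(\phi)$, so that $w_r=2^{-K}$. Condition on the past before round $t$, and consider a cell separated from $\theta$ by $j\ge1$ lines. It can be chosen as $I_t$ only if at least half of the $Rj$ answers on those lines are wrong. By the Chernoff bound, this has probability at most
$$(4\rho(1-\rho))^{Rj/2}=e^{-DRj}\le e^{-2\lambda j}.$$
As $\lambda\ge\log3$,
$$\mathbb E\big[e^{\lambda k_t(\theta)}\mid\text{past}\big]\le1+2\sum_{j\ge1}e^{-\lambda j}\le2 .$$
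Markov's inequality gives $\Pr[K(\theta)>r]\le2^re^{-\lambda r}\le p$.

**The output is close to the target.** Suppose $K(\theta)\le r$. Then $K(\omega)\le r$, since $\omega$ maximizes $w_r$. Let $\Gamma$ be a shortest arc from $\theta$ to $\omega$. An open half-circle containing both endpoints contains $\Gamma$. So a line that separates a point $\phi\in\Gamma$ from $I_t$ also separates $\theta$ or $\omega$ from $I_t$. It follows that $K(\phi)\le K(\theta)+K(\omega)\le2r$ for almost every $\phi\in\Gamma$. Thus $4^{-r}|\Gamma|\le W_r$, and
$$\|\omega-\theta\|\le|\Gamma|\le2\pi(12/q)^r\le\tau.\qquad\blacksquare$$

### B. Proof of Lemma 2

We use two standard facts [21].

- An $M\times n$ standard Gaussian matrix has operator norm greater than $\sqrt M+\sqrt n+t$ with probability at most $e^{-t^2/2}$.
- An $a$-Lipschitz function of a standard Gaussian vector falls more than $t$ below its mean with probability at most $e^{-t^2/(2a^2)}$.

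Stack the $G_j$ into a $2m\times n$ matrix. If $C_0\ge16$, the first fact with $t=\sqrt m/4$ shows that (S1) fails with probability at most $e^{-m/32}$.

For $U$ with orthonormal columns, let $F(U)=\frac1m\sum_j\sigma(G_jU)$. Each $G_jU$ is standard Gaussian, so $\mathbb EF(U)=3\kappa$. Since $\sigma$ is $1$-Lipschitz in the Frobenius norm, $F(U)$ is an $m^{-1/2}$-Lipschitz function of the entries of the design. Therefore $\Pr[F(U)<2\kappa]\le e^{-\kappa^2m/2}$.

The matrices $U$ lie in a ball of radius $\sqrt2$ in $\mathbb R^{2n}$. By volume comparison, their set contains a $(\kappa/2)$-net of size at most $(1+6/\kappa)^{2n}$. Under (S1), Cauchy–Schwarz gives
$$|F(U)-F(U')|\le\frac1m\sum_j\|G_j(U-U')\|_F\le2\|U-U'\|_F .$$
So (S1), together with $F\ge2\kappa$ on the net, implies (S2). The total failure probability is at most $e^{-m/32}+(1+6/\kappa)^{2n}e^{-\kappa^2m/2}$, which is at most $e^{-n}$ for a large enough $C_0$. $\blacksquare$

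### C. Proof of Lemma 3

**The procedure.** Let $\omega^\perp$ denote the counterclockwise rotation of $\omega$ by a right angle. Put
$$a_j=G_j^\top\omega_j^\perp,\qquad c=\frac1m\sum_jG_j^\top\omega_j,\qquad g(z)=\frac1m\sum_j\operatorname{sign}\langle a_j,z\rangle\,a_j .$$
If $c=0$, return any unit vector. Otherwise let $\Pi$ be the orthogonal projection onto the vectors orthogonal to $c$. Set $z_0=c/\|c\|^2$ and $\Delta_i=\frac2\kappa(1-4\beta^2)^{i/2}$. While $\Delta_i\ge2\tau/(\kappa\beta)$, set
$$z_{i+1}=z_i-\beta\Delta_i\,\Pi g(z_i).$$
Return the normalization of the last iterate, which is nonzero because $\langle c,z_i\rangle=1$ throughout. There are $O(\log\frac1\tau)$ steps, each taking time $O(mn)$.

**Basic estimates.** By (S1) and Cauchy–Schwarz, for every set $J$ of indices and every $w$,
$$\frac1m\sum_{j\in J}\|G_jw\|\le2\sqrt{|J|/m}\,\|w\|.\tag{5}$$
In particular, $\|c\|\le2$ and $\|g(z)\|\le2$.

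Let $\theta_j=G_ju/\|G_ju\|$, or $\theta_j=\omega_j$ if $G_ju=0$. In both cases $G_ju=\|G_ju\|\theta_j$. We have $\|\omega_j-\theta_j\|\le\tau$ at accurate indices and $\|\omega_j-\theta_j\|\le2$ at the others. By (5),
$$\frac1m\sum_j\|\omega_j-\theta_j\|\,\|G_jw\|\le(2\tau+4\sqrt\alpha)\|w\|\le6\beta\|w\|.\tag{6}$$
Applying (S2) to a matrix with first column $u$ gives $\frac1m\sum_j\|G_ju\|\ge\kappa$. With (6), this yields $\langle c,u\rangle\ge\kappa-6\beta\ge\kappa/2$. Hence $c\ne0$, and $z^*=u/\langle c,u\rangle$ satisfies
$$\langle c,z^*\rangle=1,\qquad 1/2\le\|z^*\|\le2/\kappa .$$

**Growth away from $z^*$.** Let $w\ne0$ be orthogonal to $c$, and put $w'=w-\langle w,u\rangle u$. The component of $u$ along $c/\|c\|$ is at least $\kappa/4$. So $\langle w,u\rangle^2\le(1-\kappa^2/16)\|w\|^2$, which means $\|w'\|\ge\kappa\|w\|/4$.

Let $U$ have columns $u$ and $w'/\|w'\|$. Then
$$(G_jU)^\top\theta_j^\perp=\big(0,\ \langle\theta_j^\perp,G_jw\rangle/\|w'\|\big),$$
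and this vector has norm at least $\sigma(G_jU)$. By (S2) and (6),
$$\frac1m\sum_j|\langle a_j,w\rangle|\ge\kappa\|w'\|-6\beta\|w\|\ge19\beta\|w\|.\tag{7}$$

Now let $z=z^*+w$ with $w$ orthogonal to $c$. At an accurate index,
$$|\langle a_j,z^*\rangle|=|\langle\omega_j^\perp-\theta_j^\perp,G_jz^*\rangle|\le\tau\|G_jz^*\|,$$
and therefore
$$\operatorname{sign}\langle a_j,z\rangle\,\langle a_j,w\rangle\ge|\langle a_j,z\rangle|-|\langle a_j,z^*\rangle|\ge|\langle a_j,w\rangle|-2\tau\|G_jz^*\| .$$
At any other index, the left side is at least $|\langle a_j,w\rangle|-2\|G_jw\|$. Averaging over $j$ and using (5) and (7),
$$\langle g(z),w\rangle\ge19\beta\|w\|-4\beta\|w\|-8\tau/\kappa\ge8\beta\|w\|-8\tau/\kappa.\tag{8}$$

**Convergence.** We show by induction that $\zeta_i=\|z_i-z^*\|$ is at most $\Delta_i$. For $i=0$, we have $z^*-z_0=\Pi z^*$, so $\zeta_0\le2/\kappa$. If step $i$ is executed, then $8\tau/\kappa\le4\beta\Delta_i$. Since $z_i-z^*$ is orthogonal to $c$, inequality (8) gives
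$$\zeta_{i+1}^2\le\zeta_i^2-16\beta^2\Delta_i\zeta_i+12\beta^2\Delta_i^2 .$$
The right side is convex in $\zeta_i\in[0,\Delta_i]$. Its values at the endpoints are $12\beta^2\Delta_i^2$ and $(1-4\beta^2)\Delta_i^2$, and both are at most $\Delta_{i+1}^2$.

The last iterate is thus within $2\tau/(\kappa\beta)$ of $z^*$. By (4) and $\|z^*\|\ge1/2$, we obtain $\|\hat u-u\|\le8\tau/(\kappa\beta)=C_1\tau$. $\blacksquare$

### D. Proof of Theorem 4

**Part 1.** Level $\ell$ has $2^{\Lambda-\ell}$ nodes with $3C_0b$ calls each, and $b2^\Lambda<2d$. This gives the number of calls.

The matrix $A_{v,j}$ is supported on the coordinates below $v$. Before the padded columns are deleted, its restriction to these coordinates depends only on $j$ and $\ell$. Computing the restrictions on level $\ell$ takes time $O(b^32^\ell)$, which sums to $O(db^2)$. Decoding takes time
$$\sum_\ell2^{\Lambda-\ell}\,O\big(b^2\log(1/\tau_\ell)\big)=O\big(db\log(1/\epsilon)\big).$$
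Steps 4–6 take time $O(d)$ per level. Since $b=O(\log\frac d\delta)$, the time bound follows.

**Part 2.** The tree has at most $d$ nodes. This is clear if $\Lambda=0$. Otherwise $b=L\ge4$ and $2^{\Lambda+1}<4d/b\le d$. Consider two events.

- $\mathcal E_1$: every node satisfies $\frac12\|h_v\|\le\|s_v\|\le2\|h_v\|$.
- $\mathcal E_2$: at every node, at most $\alpha m$ calls are inaccurate.

The condition in $\mathcal E_1$ is trivial at leaves and when $h_v=0$. At any other node we have $b=L$, and $b\|s_v\|^2/\|h_v\|^2$ has the $\chi^2_b$ distribution. The Chernoff bound $(te^{1-t})^{b/2}$ for its tails, at $t=1/4$ and $t=4$, shows that the condition fails with probability at most $2e^{-b/4}\le\delta/(4d)$.

The condition in $\mathcal E_2$ fails at a given node with probability at most
$$2^mp^{\alpha m}=e^{-Lm/b}\le e^{-L}\le\delta/(4d).$$
So both events hold with probability at least $1-\delta/2$, and we assume that they do.

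Put $\eta_\ell=C_1\tau_\ell$ and $E_\ell=100\sum_{i=0}^\ell\eta_i$. We claim that every node $v$ on level $\ell$ with $h_v\ne0$ satisfies
$$\|\hat y_v-y_v\|\le E_\ell\|y_v\|.\tag{9}$$
At such a node, $\mathcal E_1$ gives $1/2\le\|y_v\|\le2$. Write $x_v/\|x_v\|=(u^0,u^1,u^2)$. By $\mathcal E_2$ and Lemma 3, the output of Decode is within $\eta_\ell$ of this vector. At a leaf $y_v=u^0$ is a unit vector, so (9) holds.

Let $v$ be internal, and assume the claim on the level below. By $\mathcal E_1$, the vector $\xi=(\xi_1,\xi_2)$ in (2) has $\|\xi\|\le4$. Hence $\|u^0\|=(1+\|\xi\|^2)^{-1/2}>1/5$.

Compare $\hat\xi$ with $\xi=(\|u^1\|,\|u^2\|)/\|u^0\|$. The numerators differ by at most $\eta_\ell$ in norm. The denominators differ by at most $\eta_\ell$, and both are at least $1/5$. Thus
$$\|\hat\xi-\xi\|\le5\eta_\ell+5\eta_\ell\|\xi\|\le25\eta_\ell .$$
For $i=1,2$, write
$$\hat\xi_i\hat y_{v_i}-\xi_iy_{v_i}=\xi_i(\hat y_{v_i}-y_{v_i})+(\hat\xi_i-\xi_i)\hat y_{v_i}.$$
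The first term has norm at most $E_{\ell-1}\xi_i\|y_{v_i}\|$. This follows from the induction hypothesis if $h_{v_i}\ne0$, and from $\xi_i=0$ otherwise. The second term has norm at most $2|\hat\xi_i-\xi_i|$, because $\|\hat y_{v_i}\|\le2$ always. The ball of radius $2$ contains $y_v$, so projecting onto it does not increase the distance to $y_v$. Using (2),
$$\|\hat y_v-y_v\|\le E_{\ell-1}\|y_v\|+50\eta_\ell\le E_\ell\|y_v\|,$$
which proves (9).

By (3), $E_\Lambda\le\frac\epsilon4\cdot\frac{\pi^2}6<\frac\epsilon2$. Deleting the padding does not increase the error. Applying (9) at the root and then (4) gives $\|\hat h-h^*\|<\epsilon$. $\blacksquare$

### E. Proof of Theorem 5

Round $t$ of PC is the union of the $t$-th batches of all calls, so there are $r$ rounds. The calls use separate randomness and separate answers, so they are independent given the matrices. By Theorems 1 and 4, the failure probability with a spread design is at most $\delta/2$.

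A Gaussian design fails to be spread with probability at most $e^{-3b}=\max\{e^{-3L},e^{-3d}\}$. This is at most $\delta/2$ when $\delta\ge e^{-d}$. When $\delta<e^{-d}$ we have $b=d$, and we fix a spread design in dimension $3d$, which exists by Lemma 2.

From (3),
$$\log\tfrac1p=O\big(1+\tfrac1d\log\tfrac1\delta\big),\qquad\tau_\ell^{-1/r}=O\big((\ell+1)^2\epsilon^{-1/r}\big).$$
By Theorem 1 and $1/D\le2/\gamma^2$, the calls on level $\ell$ ask $O(2^{-\ell}(\ell+1)^2N_r)$ queries in total. They take additional time $O(2^{-\ell}(\ell+1)^2r^2d\epsilon^{-1/r})$. Summing over $\ell$ and adding the time in Theorem 4 gives the query and time bounds.

A query on level $\ell$ has at most $b2^\ell$ nonzero coordinates, each computable in constant time. Their total number is $O(N_r\,b\,(\Lambda+1)^3)$. $\blacksquare$

### F. Proof of Theorem 6

Consider an $r$-round learner with query complexity $T$. By truncation, we may assume that it respects both limits and produces an output on every sequence of answers. Put $V=d-1$ and $B=4e^8$. We prove, for every $r\ge1$, that
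$$\gamma^2T\ge\tfrac13V\log\tfrac1\epsilon,\tag{10}$$
$$1+\frac{\gamma^2T}{rV}\ge\frac{\epsilon^{-1/r}}{4B},\tag{11}$$
$$T\ge\frac{\epsilon^{-1/r}\log(1/\delta)}{48D}.\tag{12}$$

These imply the theorem. Suppose first that $r\le r_0$, so $r\le2\log\frac1\epsilon$. Then $\gamma^2T\ge rV\epsilon^{-1/r}/(48B)$, by (11) if $\epsilon^{-1/r}\ge8B$ and by (10) otherwise. With (12) and $V\ge d/2$, this gives $T=\Omega(N_r)$. If $r>r_0$, then (10) and (12) give $T=\Omega(N_{r_0})$, because $\epsilon^{-1/r_0}\le e$.

**A second-moment inequality.** Let $\mu$ be the uniform distribution on the hemisphere $H=\{h\in S^{d-1}:h_d>0\}$. A ball of radius $\epsilon$ meets the sphere within a cap of angular radius $\arcsin\epsilon$. Its $\mu$-measure is therefore at most
$$\frac{\int_0^{\arcsin\epsilon}\sin^{V-1}t\,dt}{\int_0^{\pi/2}\sin^{V-1}s\,ds}\le\epsilon^V .$$
For the inequality, substitute $\sin t=\epsilon\sin s$ and note that $dt/ds=\epsilon\cos s/\cos t\le\epsilon$.

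Fix the learner's randomness so that it succeeds with probability at least $1/2$ for $h^*\sim\mu$. Let $P_h$ be the law of its answer sequence $y$ under target $h$. For any distribution $Q$ on answer sequences, put
$$\chi(Q)=\sup_{h\in H}\sum_y\frac{P_h(y)^2}{Q(y)},$$
with $0/0=0$. By Cauchy–Schwarz,
$$\frac14\le\Big(\int\sum_yP_h(y)\,\mathbf 1\{\|\hat h(y)-h\|<\epsilon\}\,d\mu(h)\Big)^2\le\chi(Q)\,\epsilon^V.\tag{13}$$

**Proof of (10).** Let $Q$ answer every query with a fair coin. Each query contributes a factor $2(\rho^2+(1-\rho)^2)=1+\gamma^2$, so $\chi(Q)\le e^{\gamma^2T}$. By (13), $\gamma^2T\ge V\log\frac1\epsilon-\log4$. This implies (10) because $\epsilon\le1/8$.

For (11) we need a better choice of $Q$ within each batch.

**Lemma 7.** *Fix a batch of $n$ queries, and let $P_h'$ be the law of its answers under target $h$. There is a distribution $Q'$ on $\{\pm1\}^n$ such that, for all $h\in H$,*
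$$\sum_y\frac{P_h'(y)^2}{Q'(y)}\le\Phi(n):=\big(B(1+\gamma^2n/V)\big)^V .$$

*Proof.* Let $\mathcal A\subseteq\{\pm1\}^n$ be the set of noiseless answer patterns of targets in $H$. We first check that its VC dimension is at most $V$.

Any $d$ queries satisfy a nontrivial relation $\sum_i\lambda_ix_i=a\,e_d$, where $e_d$ is the last standard basis vector. After changing all signs if necessary, either $a<0$, or $a=0$ and some $\lambda_i<0$. Suppose some $h\in H$ labels $x_i$ with $+1$ exactly when $\lambda_i\ge0$. Then $ah_d=\sum_i\lambda_i\langle x_i,h\rangle\ge0$, strictly if some $\lambda_i<0$. This is a contradiction in both cases, so no $d$ queries are shattered.

If $\rho<1/4$, let $Q'$ be the uniform mixture of the noisy versions of all patterns. Then $Q'\ge P_h'/|\mathcal A|$, so the sum is at most $|\mathcal A|$. By the Sauer–Shelah lemma and $\gamma^2>1/4$,
$$|\mathcal A|\le\sum_{i\le V}\binom ni\le\big(e(1+n/V)\big)^V\le\Phi(n).$$

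If $\rho\ge1/4$, let $k=\lceil V/\gamma^2\rceil$. Take a maximal set $\mathcal C\subseteq\mathcal A$ with pairwise Hamming distances at least $k$. Haussler's theorem [8] states that, for an integer $1\le k\le n$, such a subset of a family of VC dimension at most $V$ has at most $e(V+1)(2en/k)^V$ elements. If $k>n$, then $|\mathcal C|=1$. In both cases,
$$|\mathcal C|\le\big(4e^2(1+\gamma^2n/V)\big)^V .$$
Let $Q'$ be the uniform mixture of the noisy versions of the patterns in $\mathcal C$. By maximality, the pattern of $h$ differs from some member of $\mathcal C$ in at most $k-1\le V/\gamma^2$ places. Bound $Q'$ from below by that one component. Each place of agreement contributes a factor $1$ to the sum, and each place of disagreement contributes
$$\frac{(1-\rho)^2}\rho+\frac{\rho^2}{1-\rho}=1+\frac{\gamma^2}{\rho(1-\rho)}\le e^{6\gamma^2}.$$
The sum is therefore at most $|\mathcal C|e^{6V}\le\Phi(n)$. $\square$

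**Proof of (11).** Let $Q$ answer each batch according to Lemma 7. Let $n_t$ be the size of batch $t$, which is determined by the earlier answers. Summing over the last batch first and proceeding backwards, we get, for every $h\in H$,
$$\sum_y\frac{P_h(y)^2}{Q(y)\prod_{t=1}^r\Phi(n_t)}\le1 .$$
On every answer sequence $\sum_tn_t\le T$, so $\prod_t\Phi(n_t)\le\Phi(T/r)^r$ by the arithmetic–geometric mean inequality. Hence
$$\chi(Q)\le\big(B(1+\gamma^2T/(rV))\big)^{rV}.$$
Substituting into (13) and taking $rV$-th roots gives (11).

**Proof of (12).** We return to the randomized learner, and may assume $\rho>0$. Put $q=\lfloor(4\epsilon)^{-1/r}\rfloor$, so that $q\ge\max\{1,\epsilon^{-1/r}/8\}$. Place $2q^r$ targets on a great circle, at angles $i\pi/(4q^r)$ for $0\le i<2q^r$. Their pairwise distances exceed $1/(2q^r)\ge2\epsilon$. They lie within a quarter of the circle, so the true answer to any query changes at most once along the list.

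Divide the list into $q$ consecutive equal parts, divide each part in the same way, and continue for $r$ steps. Draw $h^*$ uniformly from the list. Let $J_0\supseteq J_1\supseteq\dots\supseteq J_r$ be the parts containing it, so that $J_0$ is the whole list and $|J_r|=2$. Say that a query *splits* a part if its true answer is not constant on that part.

Define a modified experiment. In round $t$, a query that splits $J_t$ is answered by a fair coin, and every other query is answered as usual. Let $Y$ be the number of queries answered by coins. In this experiment, the conditional law of the first $t$ rounds given $h^*$ depends only on $J_t$. This has two consequences.

1. Given $J_{t-1}$, the learner's randomness and the first $t-1$ rounds, $J_t$ is uniform among the $q$ parts of $J_{t-1}$. Each query of round $t$ splits at most one of these parts. Summing over rounds gives $\mathbb EY\le T/q$.
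2. Given $J_r$ and everything the learner sees, $h^*$ is uniform on two points more than $2\epsilon$ apart. So the learner fails with probability at least $1/2$.

Let $\tilde P$ and $P$ be the joint laws of the target, the learner's randomness and the answers in the modified and the real experiment, respectively. The Kullback–Leibler divergence of a fair coin from a real answer is
$$\tfrac12\log\tfrac1{2\rho}+\tfrac12\log\tfrac1{2(1-\rho)}=D .$$
By the chain rule, $\mathrm{KL}(\tilde P\,\|\,P)=D\,\mathbb E_{\tilde P}Y\le DT/q$.

Failure has probability at least $1/2$ under $\tilde P$ and at most $\delta$ under $P$. By data processing and $\delta\le1/8$,
$$\mathrm{KL}(\tilde P\,\|\,P)\ge\tfrac12\log\tfrac1\delta-\log2\ge\tfrac16\log\tfrac1\delta .$$
Therefore $T\ge q\log(1/\delta)/(6D)$, which gives (12) and completes the proof. $\blacksquare$
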